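# On the Number of Facets in Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linearising a non-convex quadratic program over the $n$-dimensional unit box leads to a convex set known as $QPB_n$. This set is not a polytope, but it does have facets. As far as we know, those described so far either are induced by the inequalities $y_{ii}\le x_i$ or are inherited from the Boolean quadric polytope, and there are at most $2^{O(n^2\log n)}$ of these. We ask how many facets $QPB_n$ has altogether, and prove that the answer is $2^{\Theta(n^3)}$. We also show that strengthening facets of the Boolean quadric polytope yields only a vanishing fraction of the facets of $QPB_n$, and that some facets of that polytope cannot be strengthened to facets of $QPB_n$ at all. The last result answers a question of Burer and Letchford.

**Keywords:** non-convex quadratic programming — facets — Boolean quadric polytope — convex algebraic geometry.

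## 1 Introduction

In *Quadratic Programming with Box Constraints* (QPB), one minimises a quadratic function, not necessarily convex, over a box. After scaling, an instance reads

$$\min\left\{c^Tx+x^TQx:\ x\in[0,1]^n\right\}.$$

The problem is $\mathcal{NP}$-hard. If each product $x_ix_j$ is given a variable of its own, it becomes that of minimising a linear function over

$$QPB_n=\operatorname{conv}\left\{(x,y):\ x\in[0,1]^n,\ y_{ij}=x_ix_j\ (1\le i\le j\le n)\right\}.$$

Burer & Letchford [4] made a systematic study of this set, which has dimension $d=n(n+3)/2$. Although it is not polyhedral, they found that it has many *facets*, that is, faces of dimension $d-1$. Apart from those induced by $y_{ii}\le x_i$, all of their facets come from the Boolean quadric polytope $BQP_n$. The other valid inequalities in the literature are not, to our knowledge, known to induce facets. One might therefore guess that the facets of $QPB_n$ are essentially a zero-one phenomenon, and that continuous variables contribute only the curved part of the boundary.

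To test this guess, we ask how many facets $QPB_n$ has. Calling this number $f_n$, we prove that

$$\frac{n^3}{6912}-O(n^2)\ \le\ \log_2 f_n\ \le\ n^3+O(n^2).$$

By comparison, $BQP_n$ has at most $2^{O(n^2\log n)}$ facets, and so does every zero-one polytope of dimension $d$. Thus, for large $n$, almost no facet of $QPB_n$ comes from $BQP_n$.

The paper is organised as follows. Section 2 recalls earlier work. Section 3 proves the upper bound, in a form that applies to any linear space of inequalities. Section 4 proves the lower bound, by storing an arbitrary integer matrix with $\Theta(n^3)$ bits in the coefficients of a facet. In Section 5 we return to $BQP_n$, and show in particular that its facets cannot always be strengthened to facets of $QPB_n$. Section 6 lists some open problems.

Basic polyhedral theory and convex analysis are taken for granted. We write $e_i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector.

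## 2 Background from the Literature

### 2.1 Inequalities as quadratics

By a *quadratic* we mean a real polynomial of degree at most two. Substituting $x_ix_j$ for $y_{ij}$ turns a linear inequality into an inequality $q(x)\ge0$, where $q$ is a quadratic. The linear inequality is valid for $QPB_n$ exactly when $q\ge 0$ on $[0,1]^n$, and we then call $q$ *valid*. The face that $q$ induces is the convex hull of the points $(x,(x_ix_j)_{i\le j})$ with $x$ in

$$Z(q)=\{x\in[0,1]^n:\ q(x)=0\}.$$

Since $QPB_n$ is full-dimensional [4, Lemma 1], the usual test for facets takes the following form.

**Lemma 1** *A non-zero valid quadratic $q$ induces a facet of $QPB_n$ if and only if every quadratic that vanishes on $Z(q)$ is a multiple of $q$.*

A quadratic that induces a facet of $QPB_n$ also induces a facet of $QPB_{n'}$ for all $n'>n$ [4, Theorem 3]. Moreover, $QPB_n$ is invariant under permutation of the indices, and under *switching*, which replaces some of the $x_i$ with $1-x_i$ [4, Subsection 3.3].

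### 2.2 The Boolean quadric polytope

The polytope $BQP_n$, introduced by Padberg [14], is the convex hull of the points $(x,(x_ix_j)_{i<j})$ with $x\in\{0,1\}^n$. Its inequalities correspond to *multilinear* quadratics, that is, those containing no squares. Lemma 1 holds for $BQP_n$ too, if one considers only multilinear quadratics and binary zeros.

Fleiner *et al.* [8] proved that a zero-one polytope of dimension $N$ has $O((N-2)!)$ facets. (See Castillo & Ferroni [5] for a nearly matching construction.) Hence $BQP_n$ has at most $2^{O(n^2\log n)}$ facets.

Extending work of Yajima & Fujie [15], Burer & Letchford showed that every inequality valid for $BQP_n$ is valid for $QPB_n$. They also showed that a facet of $BQP_n$ gives a facet of $QPB_n$ exactly when, for each $i$, two of its binary zeros differ in coordinate $i$ alone [4, Corollary 2].

An important class of examples is due to Boros & Hammer [3]. If $\ell(x)=\ell_0+\sum_j\ell_jx_j$ has integer coefficients, then the multilinear quadratic

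$$\ell(x)(\ell(x)-1)+\sum_{j=1}^n\ell_j^2\,x_j(1-x_j)\tag{1}$$

is non-negative at all binary points. Suppose that it induces a facet of $BQP_n$, where $n\geq 2$. Then it induces a facet of $QPB_n$ if and only if $|\ell_j|\le1$ for $j=1,\dots,n$ [4, Theorem 5]. This led Burer & Letchford to ask whether a facet of $BQP_n$ that fails to be a facet of $QPB_n$ can be strengthened so as to become one.

### 2.3 Inequalities involving squares

Let $\hat Y=\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}$, where $Y$ is the symmetric matrix with entries $y_{ij}$. Let $\mathcal Q_n$ be the relaxation of $QPB_n$ defined by $\hat Y\succeq0$, the inequalities $y_{ii}\le x_i$, and all facet inequalities of $BQP_n$. It is exact for $n\le2$ (Anstreicher & Burer [1]), but not for $n=3$ [4].

Anstreicher & Puges [2] found three families of inequalities that tighten $\mathcal Q_3$. These induce faces of dimension 4 or 5, whereas a facet of $QPB_3$ has dimension 8. Dey & Khajavirad [6] gave a second-order cone extended formulation for sparse instances in which no two variables whose squares have positive coefficients are multiplied together. The quadratics that we construct in Section 4 have this sparsity pattern.

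### 2.4 Two facts from algebraic geometry

We use the following standard results.

- *Bézout's inequality* [9, 10]. The set of common zeros in $\mathbb C^N$ of polynomials of degrees at most $d_1,\dots,d_r$, where each $d_i\geq 1$, has at most $d_1\cdots d_r$ irreducible components.
- A non-empty Zariski-open subset of an irreducible complex variety is connected and dense in the Euclidean topology [12]. The smooth points form such a subset.

## 3 An Upper Bound

The boundary of $QPB_n$ is semialgebraic, so it lies in an algebraic hypersurface and $f_n$ is finite. To get a good bound, we apply Bézout's inequality to first-order optimality conditions, as is done in work on the algebraic degree of optimisation problems (e.g., Nie & Ranestad [13]). Some care is needed, because the zeros of a facet-inducing quadratic need not be isolated.

**Theorem 1** *Let $\mathcal L$ be a linear space of quadratics in $n$ variables, of dimension $s+1$. At most $(3\cdot4^n)^s$ facets of $QPB_n$ are induced by members of $\mathcal L$.*

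**Proof.** Let $I(q)$ be the integral of $q$ over $[0,1]^n$. Each facet is induced by exactly one valid quadratic with $I(q)=1$. Suppose that this $q$ lies in $\mathcal L$. By Lemma 1, the evaluation functionals at the points of $Z(q)$ have common kernel $\mathbb Rq$ in $\mathcal L$. We can therefore choose $x^1,\dots,x^s\in Z(q)$ such that

$(*)$ the functional $I$ and the evaluations at $x^1,\dots,x^s$ are linearly independent on $\mathcal L$.

Let $F_j$ be the face of the box that contains $x^j$ in its relative interior, and let $J_j$ be the set of coordinates that vary on $F_j$. Since $x^j$ minimises $q$ over the box, we have

$$I(q)=1,\qquad q(x^j)=0,\qquad \frac{\partial q}{\partial x_i}(x^j)=0\qquad(j=1,\dots,s;\ i\in J_j).\tag{2}$$

Now fix $F_1,\dots,F_s$, and regard (2) as a system over $\mathbb C$. The unknowns are the coordinates of $q$ in a basis of $\mathcal L$, together with the $x^j_i$ for $i\in J_j$. The other coordinates of $x^j$ are fixed by $F_j$. The three kinds of equation have degree at most 1, 3 and 2, respectively. So the solution set has at most $\prod_j\left(3\cdot2^{\dim F_j}\right)$ irreducible components.

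We claim that each component $K$ accounts for at most one facet. Suppose that $K$ contains a solution obtained from a facet as above. Condition $(*)$ says that a certain determinant is non-zero, so it holds on a non-empty Zariski-open subset of $K$. The smooth points of $K$ that satisfy $(*)$ therefore form a connected manifold $K^\circ$ that is dense in $K$. Differentiating (2) along a smooth path in $K^\circ$ gives $I(\dot q)=0$ and

$$0=\dot q(x^j)+\sum_{i\in J_j}\frac{\partial q}{\partial x_i}(x^j)\,\dot x^j_i=\dot q(x^j)\qquad(j=1,\dots,s).$$

By $(*)$, we have $\dot q=0$. Thus $q$ is constant on $K^\circ$, and hence on $K$, which proves the claim.

It remains to sum over the choices of $F_1,\dots,F_s$. On a face of the box, each coordinate is zero, one or free. So the sum of $2^{\dim F}$ over all non-empty faces $F$ is $(1+1+2)^n=4^n$, and the total is at most $(3\cdot 4^n)^s$. $\square$

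Taking $\mathcal L$ to be the space of all quadratics, we obtain:

**Corollary 1** *For all $n\geq 1$, we have $f_n\le(3\cdot4^n)^{n(n+3)/2}$.*

## 4 A Lower Bound

This section is devoted to the following theorem. Note that the number of variables grows with the *sum* of $k$, $m$ and $h$, whereas the number of bits in the matrix $D$ is their *product*.

**Theorem 2** *Let $k\ge2$, $m\ge1$ and $h\ge2$ be integers, and let $n=16k+2m+8h+17$. For every matrix $D\in\{0,1,\dots,2^h-1\}^{k\times m}$, some facet of $QPB_n$ is induced by a rational quadratic in which:*

- *$x_1^2,\dots,x_k^2$ have coefficient 1, and no other square occurs;*
- *$x_ix_{k+j}$ has coefficient $-2^{-h-1}D_{ij}$, for $1\le i\le k$ and $1\le j\le m$.*

In Subsection 4.1, we give a sufficient condition for the existence of a facet with some prescribed coefficients. Subsection 4.2 describes the construction, and Subsection 4.3 verifies the condition. The count is completed in Subsection 4.4.

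### 4.1 Completing a quadratic to a facet

We split the variables as $x=(u,z)$, with $u\in[0,1]^k$ and $z\in[0,1]^V$. The members of the finite set $V$ are called *items*, and subsets $S\subseteq V$ are identified with their incidence vectors $z$. Each item $v$ has a *weight* $a^v\in\mathbb Q^k$. Define

$$a(S)=\sum_{v\in S}a^v,\qquad \xi(S)=a(S)-\pi(S),$$

where $\pi(S)$ is the point of $[0,1]^k$ nearest to $a(S)$. Thus $\xi_i(S)$ equals $a_i(S)$ when $a_i(S)\le0$, equals $a_i(S)-1$ when $a_i(S)\ge1$, and is zero in between.

A set function is called *quadratic* or *affine* if it is given by such a polynomial in $z$. For an affine set function $\lambda$, we write $\lambda[S]=\lambda(S)-\lambda(\emptyset)$, and we abbreviate $\lambda[\{v\}]$ to $\lambda[v]$. Thus $\lambda[S]=\sum_{v\in S}\lambda[v]$.

A quadratic set function $\rho$ is *admissible* if $\|\xi(S)\|^2+\rho(S)\ge0$ for all $S\subseteq V$. The sets for which equality holds are its *roots*.

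**Proposition 1** *Let $\rho$ be admissible, and suppose that:*

*(A) For each item $v$, there are roots $S$ and $S\cup\{v\}$, with $v\notin S$, such that $\pi(S)=\pi(S\cup\{v\})$.*

*(B) Whenever real numbers $\alpha_{ij}$ and affine set functions $\lambda_i$ are such that*

$$G=\sum_{1\le i\le j\le k}\alpha_{ij}\,\xi_i\xi_j+\sum_{i=1}^k\xi_i\lambda_i\tag{3}$$

*agrees with a quadratic set function on all roots, we have $\lambda_i=0$ for all $i$, $\alpha_{ij}=0$ for all $i<j$, and $\alpha_{11}=\dots=\alpha_{kk}$.*

*Then there is a rational multilinear quadratic $r(z)$ such that*

$$q(u,z)=\|u\|^2-2\sum_{v\in V}(u^Ta^v)z_v+r(z)\tag{4}$$

*induces a facet of $QPB_{k+|V|}$.*

Condition (A) is adapted from [4, Corollary 2]. The proof chooses the missing coefficients at a vertex of a polyhedron, as in simultaneous lifting (Zemel [16]).

**Proof.** Consider the admissible functions whose roots include all roots of $\rho$. They form a non-empty rational polyhedron that contains no line. Let $\sigma$ be a vertex of it. If a quadratic set function $\gamma$ vanishes on all roots of $\sigma$, then $\sigma\pm t\gamma$ lies in the polyhedron for small $t>0$, and so $\gamma=0$.

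Let $r$ be the multilinear quadratic with $r(S)=\|a(S)\|^2+\sigma(S)$ for all $S$. Then

$$q(u,S)=\|u-a(S)\|^2+\sigma(S).$$

The minimum over $u\in[0,1]^k$ is attained at $\pi(S)$, and equals $\|\xi(S)\|^2+\sigma(S)\ge0$. Since $q$ is affine in each $z_v$, it is valid. Moreover, $(\pi(S),S)\in Z(q)$ for each root $S$ of $\sigma$.

Let $g$ be a quadratic that vanishes on $Z(q)$. By (A), for each item $v$, the set $Z(q)$ contains both ends of a segment parallel to the $z_v$-axis, and therefore the whole segment. So $g$ has no term $z_v^2$. Expanding $g$ in the variables $a(S)-u$ and $z$, we can write

$$g(u,S)=\sum_{i\le j}\alpha_{ij}(a_i(S)-u_i)(a_j(S)-u_j)+\sum_i(a_i(S)-u_i)\lambda_i(S)+\gamma(S),$$

where the $\lambda_i$ are affine and $\gamma$ is quadratic. Putting $u=\pi(S)$ shows that the function (3) agrees with $-\gamma$ on the roots of $\rho$. By (B), there is an $\alpha$ such that $g(u,S)=\alpha\|u-a(S)\|^2+\gamma(S)$. Hence

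$$g(u,S)-\alpha q(u,S)=\gamma(S)-\alpha\sigma(S)$$

for all $u$ and $S$. The right-hand side vanishes on the roots of $\sigma$, so it is identically zero. As $g-\alpha q$ is affine in each $z_v$, we conclude that $g=\alpha q$. Now apply Lemma 1. $\square$

### 4.2 The construction

Fix $k$, $m$, $h$ and $D$ as in Theorem 2. Put $\epsilon=2^{-h-2}$ and $\delta=1/8$, and let $i^+$ denote the cyclic successor of $i$ in $\{1,\dots,k\}$. We begin with the following items.

- *Core items.* For $i=1,\dots,k$, there are three items $p_i,p_i',p_i''$ of weight $e_i$, and one item $\bar p_i$ of weight $-e_i$.
- *The marker.* This is a single item $o$ of weight $\frac12\mathbf 1$.
- *Data items.* There are $m$ of these, and their weights are the columns of $\epsilon D$.
- *Bits.* For each *level* $l=0,\dots,h+1$, there are three items $b_l,b_l',b_l''$ of weight $2^l\epsilon\mathbf 1$, and one item $\bar b_l$ of weight $-2^l\epsilon\mathbf 1$.
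- *Probes.* For $i=1,\dots,k$, there are three items $t_i,t_i',t_i''$, of weights $\delta(e_{i^+}+e_i)$, $\delta(e_{i^+}-e_i)$ and $\delta(\frac12e_{i^+}-e_i)$, respectively.

Let $C$ be the set of core items, and let $T$ be the set of data items, bits and probes. The weights of the items in $T$ have entries in $\epsilon\mathbb Z\cap[-\frac12,\frac12]$. The entries lie in $[0,\frac14)$ for data items, and in $[-\frac18,\frac18]$ for probes. The bits of level $h+1$ have weight $\pm\frac12\mathbf 1$.

Each of the remaining items will serve to create a prescribed family of roots. Let $\psi(\zeta)$ be the squared distance from $\zeta\in\mathbb R$ to $[0,1]$.

**Definition 1** *A* test *is a pair $(c,\mathcal F)$, where $c\in\{0,\pm1\}^k$ and $\mathcal F$ is a family of subsets of $T$, with the following property. There is an affine set function $\theta$ such that*

$$\theta(X)\ \le\ \Phi_c(X):=\sum_{i=1}^k\psi\left(c_i+\tfrac12+a_i(X)\right)\qquad(X\subseteq T),$$

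*with equality for all $X\in\mathcal F$.*

For a set function $H$ and pairwise disjoint sets $S,A,B$, the *value of $H$ on the square $(S;A,B)$* is

$$H(S\cup A\cup B)-H(S\cup A)-H(S\cup B)+H(S).$$

We call $S$ the *base* of the square, $A$ and $B$ its *sides*, and the four sets above its *corners*.

**Lemma 2** *The following pairs are tests.*

*(I) For $v\in T$: $c=-\mathbf 1$ and $\mathcal F=\{\emptyset,\{v\}\}$.*

*(II) For $1\le i\le k$: $c=-e_i$, and $\mathcal F$ consists of all $X\subseteq T$ with $a_i(X)\in\{0,\epsilon\}$ and $\|a(X)\|_\infty\le\frac12$.*

*(III) For $1\le i\le k$: $c=e_i+e_{i^+}$, and $\mathcal F$ consists of the corners of $(\emptyset;\{t_i\},\{t_i'\})$.*

*(IV) For $1\le i\le k$ and $(s,\beta)\in\{(0,\frac12),(0,-\frac12),(1,-\frac12)\}$: $c=se_i+2\beta e_{i^+}$, and $\mathcal F$ consists of the corners of $(\{b\};\{t_i\},\{t_i''\})$, where $b\in\{b_{h+1},\bar b_{h+1}\}$ has weight $\beta\mathbf 1$.*

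**Proof.** In case (II), we have $\Phi_c(X)\ge\psi(a_i(X)-\frac12)$, with equality on $\mathcal F$. The convex function $\zeta\mapsto\psi(\zeta-\frac12)$ agrees with $\frac14-(1-\epsilon)\zeta$ at $\zeta=0$ and at $\zeta=\epsilon$, and so it is at least as large on all of $\epsilon\mathbb Z$. We can therefore take $\theta(X)=\frac14-(1-\epsilon)a_i(X)$. (This is the rounding argument behind the Boros–Hammer inequalities.)

In the other cases, $\mathcal F$ is the vertex set of a face of $[0,1]^T$. It suffices to show that $\Phi_c$ agrees with an affine function on $\mathcal F$. Indeed, one can then subtract a large multiple of the Hamming distance to the face, which is itself affine. Case (I) is now immediate. In cases (III) and (IV), we must check that $\Phi_c$ has value zero on the given square.

In case (III), coordinates $i$ and $i^+$ of $c+\frac12\mathbf 1+a(X)$ exceed 1 at all four corners, and the other coordinates equal $\frac12$. Coordinates $i$ and $i^+$ contribute $-2\delta^2$ and $2\delta^2$, respectively, to the value.

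In case (IV), coordinate $i^+$ equals $2$ or $-1$ at the base, and stays on the same side of $[0,1]$ at all corners. It contributes $2\cdot\delta\cdot\frac\delta2=\delta^2$. Coordinate $i$ equals $s+\frac12+\beta\in\{0,1\}$ at the base and at the opposite corner, and it is shifted by $\delta$ and $-\delta$ at the other two. Exactly one of these shifts leaves $[0,1]$, so the contribution is $-\delta^2$. All other coordinates equal $\frac12+\beta\in\{0,1\}$ throughout. $\square$

For each of the $|T|+5k$ tests in Lemma 2, we add one more item $w$, called its *selector*. The weight of $w$ is the vector $c$ of the test. We write $\mathcal F_w$ and $\theta_w$ for the associated family and affine function, and $W$ for the set of selectors. This completes $V$. Since $|T|=m+4(h+2)+3k$, the number of variables is

$$k+|V|=k+4k+1+|T|+(|T|+5k)=16k+2m+8h+17.$$

**Lemma 3** *There is an admissible function $\rho$ whose roots include:*

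*(R1) every $S\subseteq C\cup W$ that contains at most one selector and has $a(S)\in\{-1,0,1,2\}^k$;*

*(R2) every set $\{o\}\cup X$ with $X\subseteq T$ and $\|a(X)\|_\infty\le\frac12$;*

*(R3) every set $\{o,w\}\cup X$ with $w\in W$ and $X\in\mathcal F_w$.*

**Proof.** Let $\tau=a(S\cap(C\cup W))$, which is an integer vector depending linearly on $z$. Define

$$\rho(S)=-\frac12\sum_{i=1}^k\tau_i(\tau_i-1)-\sum_{w\in W}z_w\big(\theta_w[S\cap T]+\omega_wz_o\big)+M\,P(S),$$

where $\omega_w=\theta_w(\emptyset)-\frac12\sum_ia^w_i(a^w_i-1)$ and

$$P(S)=\sum_{\substack{w,w'\in W\\ w\ne w'}}z_wz_{w'}+z_o\sum_{v\in C}z_v+(1-z_o)\sum_{v\in T}z_v.$$

The function $\rho$ is quadratic. We choose the constant $M$ so large that $\rho(S)\ge0$ whenever $P(S)>0$. If $P(S)=0$, then $S$ contains at most one selector, and one of three cases occurs.

In the first case, $S\subseteq C\cup W$. Then $a(S)=\tau$, and

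$$\|\xi(S)\|^2+\rho(S)=\sum_i\left(\psi(\tau_i)-\tfrac12\tau_i(\tau_i-1)\right).$$

The $i$th term is $\frac12(\tau_i-1)(\tau_i-2)$ if $\tau_i\ge1$, and $\frac12\tau_i(\tau_i+1)$ if $\tau_i\le0$. It is non-negative, and it vanishes for $\tau_i\in\{-1,0,1,2\}$.

In the second case, $S=\{o\}\cup X$ with $X\subseteq T$. Then $\rho(S)=0$. If $\|a(X)\|_\infty\le\frac12$, then $\xi(S)=0$ as well.

In the third case, $S=\{o,w\}\cup X$ with $w\in W$ and $X\subseteq T$. Then $\|\xi(S)\|^2+\rho(S)=\Phi_{a^w}(X)-\theta_w(X)$. This is non-negative, and it vanishes on $\mathcal F_w$. $\square$

### 4.3 Checking the two conditions

From now on, 'root' refers to the function $\rho$ of Lemma 3.

**Lemma 4** *Condition (A) holds.*

**Proof.** We list a suitable pair of roots for each item.

- For $\bar p_i$, take $\emptyset$ and $\{\bar p_i\}$. For a core item $p$ of weight $e_i$, take $\{\bar p_i\}$ and $\{\bar p_i,p\}$. Here $\pi=0$ throughout.
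- For a selector $w$, take $S=\{p_i:\ a^w_i=1\}$ and $S\cup\{w\}$. According as $a^w_i$ is $1$, $0$ or $-1$, the $i$th coordinate of the total weight moves from 1 to 2, stays at 0, or moves from 0 to $-1$. So $\pi$ does not change.
- For $v\in T$, let $w$ be the selector of its test of type (I), and take $\{o,w\}$ and $\{o,w,v\}$. For the marker, take $\{w\}$ and $\{o,w\}$ with any such $w$. All of these sets have non-positive total weight, so $\pi=0$. $\square$

**Lemma 5** *Condition (B) holds.*

**Proof.** Let $G$ be as in (3), and suppose that it agrees with a quadratic set function on the roots. Put $\alpha_{ji}=\alpha_{ij}$. A square is called a *root square* if all of its corners are roots, and 'value' will mean the value of $G$. The value of a quadratic set function on a square does not depend on the base. We therefore have the following rule:

*Two root squares with the same sides have the same value.*

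*Step 1: core items and selectors.* Fix $i$. Let $S$ be a root of type (R1) with $a_i(S)=0$ that contains at most one of $p_i,p_i',p_i''$. Let $p$ and $p'$ be two of these three items that are not in $S$. Then $(S;\{p\},\{p'\})$ is a root square. On it, $\xi_j$ is constant for $j\ne i$, while $\xi_i$ equals 1 at $S\cup\{p,p'\}$ and 0 at the other corners. Its value is therefore

$$\alpha_{ii}+\sum_{j\ne i}\alpha_{ij}\xi_j(S)+\lambda_i(S\cup\{p,p'\}).$$

Comparing with the base $\emptyset$ gives

$$\lambda_i[S]+\sum_{j\ne i}\alpha_{ij}\xi_j(S)=0.\tag{5}$$

Let $j\ne i$. If $S$ consists of a single core item $v$ of weight $e_j$, then (5) gives $\lambda_i[v]=0$. Next, $S=\{p_j,p_j'\}$ gives $\alpha_{ij}=0$, and then $S=\{\bar p_j\}$ gives $\lambda_i[\bar p_j]=0$. In particular, (5) now reads $\lambda_i[S]=0$.

Put $\nu_i=-\lambda_i[\bar p_i]$. Taking $S=\{v,\bar p_i\}$ gives $\lambda_i[v]=\nu_i$ for each core item $v$ of weight $e_i$. For a selector $w$, take $S=\{w\}$, $\{w,\bar p_i\}$ or $\{w,p_i\}$, according as $a^w_i$ is $0$, $1$ or $-1$. Altogether,

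$$\lambda_i[v]=\nu_ia^v_i\qquad(v\in C\cup W).\tag{6}$$

Finally, take the sides $\{p_i\}$ and $\{p_i'\}$. With base $\emptyset$, the value is $\alpha_{ii}+\lambda_i(\emptyset)+2\nu_i$. With base $\{\bar p_i\}$, we have $\xi=-e_i$ at the base and $\xi=0$ at the other corners, so the value is $\alpha_{ii}-\lambda_i(\emptyset)+\nu_i$. Hence

$$\lambda_i(\emptyset)=-\nu_i/2.\tag{7}$$

*Step 2: the items in $T$.* Fix $i$, and let $w$ be the selector of the $i$th test of type (II). Suppose that $A\subseteq T$ satisfies $a_i(A)=0$ and $\|a(A)\|_\infty\le\frac14$, and that it omits some bit $b$ of weight $\epsilon\mathbf 1$. Then $(\{o\};A,\{b\})$ and $(\{o,w\};A,\{b\})$ are root squares.

On the first square $\xi=0$, so its value is zero. On the second, $\xi_j=0$ for $j\ne i$, while $\xi_i$ equals $\epsilon-\frac12$ or $-\frac12$ according as $b$ is present or not. Its value is thus $\epsilon\lambda_i[A]$. It follows that $\lambda_i[A]=0$.

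Put $\mu_i=-\lambda_i[\bar b_0]/\epsilon$. We may take $A=\{v,\bar b_l\}$ for any $v\in\{b_l,b_l',b_l''\}$, and also $A=\{b_l,b_l',\bar b_{l+1}\}$ for $l\le h$. By induction on the level, $\lambda_i[v]=\mu_ia^v_i$ for every bit $v$.

Now let $v$ be a data item or a probe. The binary expansion of $|a_i^v|/\epsilon$ gives a set of bits, of distinct levels, whose total weight is $-a^v_i\mathbf 1$. Let $A$ consist of these bits and $v$. Then $a_j(A)=a^v_j-a^v_i\in[-\frac14,\frac14]$ for all $j$, and $a_i(A)=0$. So $\lambda_i[A]=0$, and we obtain

$$\lambda_i[v]=\mu_ia^v_i\qquad(v\in T).\tag{8}$$

*Step 3: the remaining parameters.* Put $\eta_i=\lambda_i(\{o\})$ and $\kappa_i=\alpha_{ii}+\mu_i$. By Step 1, we have $G=\sum_iG_i$, where $G_i=\alpha_{ii}\xi_i^2+\xi_i\lambda_i$. By (6) and (8),

$$\lambda_i(\{o,w\}\cup X)=\eta_i+\nu_ia^w_i+\mu_ia_i(X)\qquad(w\in W,\ X\subseteq T).$$

Consider a square whose corners have the form $\{o,w\}\cup X$, with $w$ fixed and sides $A,B\subseteq T$. If $\xi_j-a_j(X)$ is constant on it, then $G_j$ is a polynomial of degree at most two in $a_j(X)$, in which $a_j(X)^2$ has coefficient $\kappa_j$. In that event, $G_j$ contributes $2\kappa_ja_j(A)a_j(B)$ to the value.

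Each test of type (III) or (IV) gives a root square, once $o$ and the selector are added to its base. All of these squares have value zero. Indeed, the square with the same sides and with base $\{o\}$ has corners of type (R2), at which $\xi=0$.

For type (III), this says that $2\delta^2(\kappa_{i^+}-\kappa_i)=0$. So all of the $\kappa_i$ have a common value $\kappa$.

For type (IV), the term $G_{i^+}$ contributes $\kappa\delta^2$. As we saw in the proof of Lemma 2, $\xi_i$ is non-zero at just one corner, and this corner is adjacent to the base. There $\xi_i=\pm\delta$ and $a_i(X)=\beta\pm\delta$, with the same sign in both. Hence $G_i$ contributes

$$-\left(\alpha_{ii}\delta^2\pm\delta\big(\eta_i+\nu_is+\mu_i(\beta\pm\delta)\big)\right)=-\kappa\delta^2\mp\delta(\eta_i+\nu_is+\mu_i\beta).$$

The other terms $G_j$ vanish on the square. Thus $\eta_i+\nu_is+\mu_i\beta=0$ for each of the three pairs $(s,\beta)$, which forces $\eta_i=\nu_i=\mu_i=0$. By (6)–(8) and the definition of $\eta_i$, the function $\lambda_i$ is identically zero. Finally, $\alpha_{ii}=\kappa$ for all $i$. $\square$

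### 4.4 Counting the facets

**Proof of Theorem 2.** By Lemmas 3–5, Proposition 1 applies. Number the variables so that $u_1,\dots,u_k$ come first, followed by the variables of the $m$ data items. Since $2\epsilon=2^{-h-1}$, the quadratic (4) has the stated coefficients. $\square$

We can now answer the question posed in the introduction.

**Theorem 3** *For $n\ge113$,*

$$2^{16\lfloor(n-17)/48\rfloor^3}\ \le\ f_n\ \le\ (3\cdot4^n)^{n(n+3)/2}.$$

*In particular, $QPB_n$ has $2^{\Theta(n^3)}$ facets. This order of growth is unchanged if one counts only facets with rational coefficients, or if one identifies facets that are equivalent under permutation and switching.*

**Proof.** The upper bound is Corollary 1. For the lower bound, apply Theorem 2 with $k=\lfloor(n-17)/48\rfloor$, $m=8k$ and $h=2k$. Different matrices $D$ give quadratics that are not proportional, so we obtain $2^{kmh}=2^{16k^3}$ rational facets of $QPB_{48k+17}$. As recalled in Subsection 2.1, the same quadratics induce facets of $QPB_n$. Lastly, each equivalence class contains at most $2^nn!$ facets. $\square$

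One consequence is that almost no facet has small integer coefficients. Indeed, there are only $2^{o(n^3)}$ inequalities whose coefficients are integers of absolute value at most $2^{o(n)}$.

## 5 How Much Comes from the Boolean Quadric Polytope?

By Theorem 3, the facets inherited directly from $BQP_n$ form a vanishing fraction of the whole. We now show that neither adding the semidefinite constraint nor strengthening the inequalities changes this.

### 5.1 Adding the semidefinite constraint

**Proposition 2** *Suppose that an inequality induces a facet $F$ of $QPB_n$ and is valid for $\mathcal Q_n$. Then $F$ is induced by some inequality $y_{ii}\le x_i$, or by a facet inequality of $BQP_n$.*

**Proof.** Let $q$ be the corresponding quadratic. No non-constant affine function $\ell$ vanishes on $Z(q)$, since otherwise both $\ell$ and $\ell^2$ would be multiples of $q$. Hence $\hat Y$ is positive definite at any point in the relative interior of $F$. Such a point lies on the boundary of $\mathcal Q_n$, so one of the linear inequalities defining $\mathcal Q_n$ is tight there. That inequality is valid for $F$, and is therefore tight on all of $F$. $\square$

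Thus all but at most $2^{O(n^2\log n)}$ of the facet inequalities of $QPB_n$ cut off points of $\mathcal Q_n$.

### 5.2 Strengthening

The *reduction* of a quadratic is the multilinear quadratic obtained by replacing each $x_i^2$ with $x_i$. Let $p$ induce a facet of $BQP_n$. By a *strengthening* of $p$, we mean any valid quadratic whose reduction is $p$. Equivalently, it is a valid quadratic of the form $p-\sum_i\theta_ix_i(1-x_i)$, with real $\theta_i$. The next lemma shows that this definition misses nothing.

**Lemma 6** *Let $p$ induce a facet of $BQP_n$. Any facet of $QPB_n$ that contains the face of $QPB_n$ induced by $p$ is induced either by a strengthening of $p$ or by some inequality $y_{ii}\le x_i$.*

**Proof.** Let $q$ induce the facet. Its reduction is non-negative at binary points and vanishes at the binary zeros of $p$, so it equals $\gamma p$ for some $\gamma\ge0$. If $\gamma>0$, then $q/\gamma$ is a strengthening of $p$. If $\gamma=0$, then $q=\sum_i\theta_ix_i(1-x_i)$, and validity on the edges of the box gives $\theta\ge0$. Choose $i$ with $\theta_i>0$. Then $x_i(1-x_i)$ vanishes on $Z(q)$, so it is a multiple of $q$. $\square$

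**Corollary 2** *At most $2^{O(n^2\log n)}$ facets of $QPB_n$ are induced by strengthenings of facets of $BQP_n$.*

**Proof.** The strengthenings of a given $p$ lie in a linear space of dimension $n+1$. By Theorem 1, they induce at most $(3\cdot4^n)^n$ facets. Up to scaling, there are at most $2^{O(n^2\log n)}$ choices for $p$. $\square$

For some facets of $BQP_n$, strengthening yields no facet at all.

**Theorem 4** *Let $n\ge2$. Suppose that the Boros–Hammer quadratic (1) induces a facet of $BQP_n$, and that $|\ell_i|\ge2$ for some $i\in\{1,\dots,n\}$. Then no strengthening of it induces a facet of $QPB_n$.*

**Proof.** By switching, we may assume that $\ell_1,\dots,\ell_n\ge0$. Any strengthening can be written as

$$q(x)=\ell(x)(\ell(x)-1)+\sum_{j=1}^n\theta_jx_j(1-x_j).$$

We first show that $\theta_j\ge\ell_j$ for each $j$. The binary zeros of (1) are the binary points with $\ell(x)\in\{0,1\}$, and we claim that one of them has $\ell(x)=x_j$. If not, the affine function $g=\ell+x_j-1$ would vanish on all of them. So would the reduction of $x_{j'}g$, for any $j'\ne j$. That reduction contains the term $(\ell_j+1)x_jx_{j'}$, and so it is not a multiple of the non-zero function $g$. This contradicts the assumption that (1) induces a facet of $BQP_n$.

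Start from a binary zero with $\ell(x)=x_j$, and move $x_j$ a distance $t$ into the box. Whether $x_j$ starts at 0 or at 1, the value of $q$ becomes

$$-\ell_jt(1-\ell_jt)+\theta_jt(1-t).$$

This is non-negative for small $t>0$, so $\theta_j\ge\ell_j$.

Now fix $x\in[0,1]^n$. Let $N=\ell_0+\sum_jN_j$, where the $N_j$ are independent, and $N_j$ is binomial with $\ell_j$ trials and success probability $x_j$. Then $N$ has mean $\ell(x)$ and variance $\sum_j\ell_jx_j(1-x_j)$. Hence

$$q(x)\ \ge\ \ell(x)(\ell(x)-1)+\sum_{j=1}^n\ell_jx_j(1-x_j)\ =\ \mathbb E\,[N(N-1)].$$

If $0<x_i<1$, then the integer $N$ takes at least three values with positive probability, and so $q(x)>0$. Thus $x_i(1-x_i)$ vanishes on $Z(q)$. It is not a multiple of $q$, because the reduction of $q$ is non-zero. By Lemma 1, $q$ does not induce a facet. $\square$

The hypotheses are met, for example, by $\ell(x)=2x_1+x_2-x_3-x_4-x_5$ with $n=5$. This corresponds to the hypermetric facet of the cut polytope with coefficient vector $(2,1,1,-1,-1,-1)$; see Deza & Laurent [7]. So the question of Burer & Letchford recalled in Subsection 2.2 has a negative answer in general.

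## 6 Concluding Remarks

We have shown that $QPB_n$ has $2^{\Theta(n^3)}$ facets. For large $n$, this is far more than any zero-one polytope of the same dimension can have. The Boolean quadric polytope accounts for only a vanishing fraction of them, even after strengthening.

Several questions remain. First, the constants in our two bounds, $1/6912$ and $1$, are far apart, and we do not know whether $n^{-3}\log_2f_n$ converges. Second, Theorem 2 says nothing for $n<67$. It would be useful to know the smallest $n$ for which some facet inequality of $QPB_n$ is not valid for $\mathcal Q_n$. Third, for $2\le k\le n/32$ and large $n$, Theorem 2 gives $2^{\Omega(kn^2)}$ facets that involve exactly $k$ of the variables $y_{ii}$. Is this the right order when $k\ge\log n$? Finally, one could ask for similar counts for the sparse analogues of $QPB_n$ studied in [6, 11].
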